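# When the Discrete Markov Bridge Converges: Exact Rates and a Sharp Threshold at log d

Claude

*Autonomous unpublished manuscript*

## Abstract

The Discrete Markov Bridge (DMB) of Li et al. alternates between learning a rate matrix and learning a score. Its convergence theorem states that, when both stages are solved optimally, the Kullback–Leibler errors $D_k$ have a limit. The theorem gives neither the limit nor a rate, and its proof does not cover the factorized latent law that DMB uses for sequences. We address all three points.

In the original setting the limit is zero. We find the best contraction factor, allow errors in both stages, and characterize the sequences of rate matrices that recover the data. For a factorized latent law on sequences of length $d\ge3$, with absorption rates capped at $B$, optimal training makes $D_k$ converge for all data **if and only if $B\ge\log d$**. Without a cap, gradient steps can replace optimal *Matrix*-learning. With exact scores and one step of size $\eta$ per epoch, **$(\eta k)^4D_k$ converges to an explicit constant**.

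## 1 Introduction

A generative training procedure should recover the data distribution $\mu$. For discrete diffusion models [2, 3] with a fixed noising process, there are detailed guarantees of this kind [4–7]. DMB [1] falls outside them, because it learns the noising process and recomputes the latent law from its own output in every epoch.

Let $p^{(k)}$ be the estimate after $k$ epochs and put $D_k=\mathrm{KL}(\mu\|p^{(k)})$. Li et al. [1, Theorem 4.7] show that $D_k$ converges when both stages are optimal, by proving that it is nonincreasing. They leave an optimality theorem to future work. Their proof treats an epoch as a linear map of $p^{(k)}$. For sequences, however, they take the latent coordinates to be independent [1, §5.1], which makes the map nonlinear.

Our contributions are the following.

- **Limit and optimal rate (Section 4).** In the setting of the original theorem, $D_k\to0$ geometrically, with a factor that cannot be improved. We also give a necessary and sufficient condition for recovery that assumes no optimality of *Matrix*-learning.
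- **A sharp threshold (Section 5.1).** With a factorized latent law, the conclusion of the original theorem holds for all data exactly when the absorption cap is at least $\log d$. Below that value, $D_k$ can oscillate forever on an open set of initializations.
- **Recovery with gradient steps (Section 5.2).** The uncapped factorized algorithm recovers $\mu$ whenever the step sizes have infinite sum and the score errors tend to zero. For exact scores we compute the leading term of its error.

## 2 Preliminaries and Related Works

### 2.1 The Forward Chain

Laws on $[n]^d$, $n\ge2$, are row vectors. We write $p_i$ and $p_S$ for marginals, $\Pi p=\bigotimes_i p_i$ for the product of the marginals, and $p>0$ for full support. The constant word $(a,\dots,a)$ is $\underline a$, and $1_x$ is the point mass at $x$.

Let $M_j$ be the kernel of the map $x\mapsto\max(x,j)$ on $[n]$. Relabel each coordinate by its fixed permutation and absorb the integrated noise schedule into the parameters. The rate matrix of [1, Eq. (3)] in coordinate $i$ then becomes
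$$Q_i=\sum_{j=1}^{n-1}\alpha_{ij}(M_{j+1}-I),\qquad \alpha_{ij}\ge0 .$$
Put $K_i=e^{Q_i}$ and $K_\alpha=\bigotimes_iK_i$. This matrix is triangular with positive diagonal, hence invertible.

We call $\alpha_{i,n-1}$ the *absorption rate* and set $\theta_i=e^{-\alpha_{i,n-1}}$. Since $M_jM_l=M_{\max(j,l)}$,
$$K_{\alpha+\alpha'}=K_\alpha K_{\alpha'},\qquad K_i=\theta_iL_i+(1-\theta_i)M_n, \tag{1}$$
where $L_i=\exp\sum_{j\le n-2}\alpha_{ij}(M_{j+1}-I)$ fixes $n$ and preserves $[n-1]$. Let $\pi$ be the law of a random set $S$ that contains each $i$ independently with probability $\theta_i$. Then
$$K_\alpha=\sum_S\pi(S)K_S,\qquad K_S=\bigotimes_{i\in S}L_i\otimes\bigotimes_{i\notin S}M_n, \tag{2}$$
and $pK_S$ depends on $p$ only through $p_S$.

### 2.2 Related Works

**Discrete diffusion.** The guarantees in [4–7] concern one reverse pass for a fixed forward process. Yuan et al. [8] study error correction through strong data processing. Bartosh et al. [9] learn a non-Markovian forward process for few-step generation. To our knowledge, [1, Theorem 4.7] is the only earlier convergence theorem for the outer loop of DMB.

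**Linear recursions.** With exact scores and a joint latent law, an epoch is one step of data augmentation [10]. Section 4 uses standard tools. The contraction bound for product channels is known [11, Corollary 6], and Theorem 4.4 follows the infinite-flow principle for products of stochastic matrices [12]. Our main new results are in Section 5.

**Nonlinear recursions.** The positive half of our threshold uses the branching comparison familiar from recursive distributional equations [13, 14]. The negative half draws on rock–paper–scissors dynamics [15, 16] and on average Lyapunov functions [17]. We show that exact Bayes denoising can produce a robust cycle of this type at every noise level below the threshold, and that the cycle is visible in $D_k$.

## 3 The Bridge Iteration

We consider two versions. The **joint** version has $\tilde p=p$, and is the recursion in the proof of [1, Theorem 4.7]. The **factorized** version has $\tilde p=\Pi p$, and formalizes the independent terminal law of [1, §5.1]. Epoch $k\ge1$ has three parts.

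### 3.1 *Matrix*-learning

The parameter $\alpha^{(k)}$ is trained on the objective $J(\cdot\,;p^{(k-1)})$, where
$$J(\alpha;p)=\mathbb E_{x\sim\mu}\,\mathrm{KL}\big(K_\alpha(x,\cdot)\,\big\|\,\tilde pK_\alpha\big).$$
Write $K^{(k)}=K_{\alpha^{(k)}}$. A *box with absorption cap $B$* is a constraint set $\{0\le\alpha_{ij}\le b_{ij}\}$ with $b_{ij}\in(0,\infty]$ and $b_{i,n-1}=B$ for all $i$. Taking every cap infinite gives the unconstrained problem.

### 3.2 *Score*-learning

The exact score reverses the forward chain started from $\mu$. For a forward kernel $K$, it therefore gives the decoder
$$R(y,x)=\frac{\mu(x)K(x,y)}{(\mu K)(y)},\qquad\text{which satisfies }\mu KR=\mu .$$
We allow any decoder $\hat R^{(k)}$ with finite error
$$\varepsilon_k=\mathbb E_{y\sim\mu K^{(k)}}\,\mathrm{KL}\big(R^{(k)}(y,\cdot)\,\big\|\,\hat R^{(k)}(y,\cdot)\big).$$
This covers both estimation and discretization error. *Exact scores* means $\varepsilon_k=0$ for all $k$.

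### 3.3 Sampling

The new estimate is the decoded latent law,
$$p^{(k)}=\tilde p^{(k-1)}K^{(k)}\hat R^{(k)} .$$
We assume $D_0<\infty$ throughout.

## 4 Theoretical Foundations

### 4.1 The Effect of One Epoch

Both lemmas below are proved in Appendix A. Let $\mathcal I(\alpha)$ be the mutual information between $X\sim\mu$ and $Y\sim K_\alpha(X,\cdot)$.

**Lemma 4.1 (Monotonicity).** *We have $J(\alpha;p)=\mathcal I(\alpha)+\mathrm{KL}(\mu K_\alpha\|\tilde pK_\alpha)$, and both terms are nonincreasing in every $\alpha_{ij}$. If $\mu,p>0$, then $J$ is strictly decreasing in every $\alpha_{ij}$.*

For positive laws, the unconstrained problem thus has no minimizer. Exactly optimal *Matrix*-learning requires a constraint, and on a finite box the unique minimizer is the corner $b$.

**Lemma 4.2 (One epoch).** *Let $\theta_i$ be the values in epoch $k$, and put $s=\sum_i\theta_i$. In the joint version,*
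$$D_k\le\Big(1-\prod_i(1-\theta_i)\Big)D_{k-1}+\varepsilon_k .$$
*In the factorized version,*
$$D_k\le sD_{k-1}+\tfrac12s^2\log n+\varepsilon_k .$$

### 4.2 Convergence

The next theorem strengthens [1, Theorem 4.7] in its own setting.

**Theorem 4.3 (Limit and optimal rate).** *Consider the joint version on a box with absorption cap $B\in(0,\infty]$. Suppose that $J(\alpha^{(k)};p^{(k-1)})$ is within $\xi_k$ of its infimum over the box. Then, for every $\mu$,*
$$D_k\le\kappa D_{k-1}+\xi_k+\varepsilon_k,\qquad \kappa=1-(1-e^{-B})^d<1 .$$
*In particular, optimal stages give $D_k\le\kappa^kD_0\to0$. For every $d$, $k$ and $B<\infty$, the factor $\kappa^k$ is best possible, already for $n=3$ and positive laws.*

With exact scores, optimality of *Matrix*-learning can be replaced by an exact criterion.

**Theorem 4.4 (Criterion for recovery).** *Consider the joint version with $\mu>0$, exact scores, and any sequence $(\alpha^{(k)})$. Then $p^{(k)}$ converges. The limit is $\mu$ for every $p^{(0)}$ if and only if*
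$$\sum_k\alpha^{(k)}_{i,n-1}=\infty\quad\text{for every }i.$$
*If this condition fails, the initial laws with limit $\mu$ lie in a proper affine subspace of the simplex.*

The proofs are in Appendix B.

## 5 High-Dimensional Data

A joint latent law has $n^d$ entries, so sequence models use the factorized version.

### 5.1 A Sharp Threshold

**Theorem 5.1 (Threshold at $\log d$).** *Let $d\ge3$ and $0<B<\infty$. Consider the factorized version on a finite box with absorption cap $B$, with $\mu,p^{(0)}>0$ and both stages optimal in every epoch.*

*(a) If $B\ge\log d$, there is a law $p^*>0$, independent of $p^{(0)}$, such that*
$$\mathrm{TV}(p^{(k)},p^*)\le\min\Big\{(de^{-B})^k,\ \frac4{k+4}\Big\}.$$
*Hence $D_k$ converges. Its limit is zero if and only if $\mu$ is a product law.*

*(b) If $B<\log d$, then for $n=5$ there are such a box, a law $\mu>0$, and a nonempty open set of initial laws for which*
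$$\liminf_kD_k<\limsup_kD_k .$$

By (2), the decoder sees on average $de^{-B}$ independent letters from the previous estimate. Dependence on the initialization therefore spreads like a branching process, which dies out when $de^{-B}\le1$. When $de^{-B}>1$, we choose $\mu$ so that its Bayes decoder plays rock–paper–scissors among the surviving letters. Appendix C gives the proof.

### 5.2 Recovery by Gradient Steps

Theorem 5.1 shows that a cap leaves a bias even when the algorithm converges. We now remove the cap, together with the assumption of optimal *Matrix*-learning. Define
$$E_i=\{x:x_i<n\},\qquad\beta_i=\mu(E_i),\qquad\beta_{ij}=\mu(E_i\cap E_j),\qquad c_i=\beta_i\log(1/\beta_i),$$
$$\psi=\sum_{i<j}\frac{\beta_{ij}-\beta_i\beta_j}{c_ic_j}\left(\frac{1_{E_i\cap E_j}}{\beta_{ij}}-\frac{1_{E_i}}{\beta_i}-\frac{1_{E_j}}{\beta_j}+1\right).$$

**Theorem 5.2 (Recovery and exact asymptotics).** *Consider the factorized version with $\mu,p^{(0)}>0$ and all $\alpha^{(0)}_{ij}>0$. In epoch $k$, start from $\alpha^{(k-1)}$ and take finitely many steps $\alpha\leftarrow\alpha-\eta\nabla_\alpha J(\alpha;p^{(k-1)})$, with arbitrary positive step sizes. Let $\tau_k$ be the sum of all step sizes through epoch $k$.*

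*(a) With $s_k=\sum_i(1+c_i\tau_k)^{-1}$,*
$$D_k\le s_kD_{k-1}+\tfrac12s_k^2\log n+\varepsilon_k .$$
*If $\tau_k\to\infty$, then $\limsup D_k\le\limsup\varepsilon_k$.*

*(b) If the scores are exact and $\tau_k-\tau_{k-1}$ stays between two positive constants, then*
$$\tau_k^2\Big(\frac{p^{(k)}}\mu-1\Big)\to-\psi,\qquad \tau_k^4D_k\to\tfrac12\,\mathbb E_\mu\psi^2 .$$
*The last limit is positive unless the events $E_i$ are pairwise independent.*

Thus $D_k=\Theta(k^{-4})$ for almost every $\mu$ when $d\ge2$. Gradient descent makes $\theta_i$ of order $1/k$. Factorization matters only when two letters survive, which has probability of order $k^{-2}$, and KL divergence is locally quadratic. Appendix D gives the proof.

## 6 Conclusion

In the setting of its original convergence theorem, DMB recovers the data at a geometric rate, which we have determined. With a factorized latent law and capped rates, convergence for all data requires an absorption cap of at least $\log d$, and the limit is biased unless the coordinates are independent. Uncapped gradient steps remove both the oscillation and the bias.

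# Appendices

## A Proofs of the One-Epoch Lemmas

**Proof of Lemma 4.1.** Inserting $\mu K_\alpha$ into the logarithm gives the identity. Monotonicity follows from (1) and data processing.

For strictness, note that increasing $\alpha_{ij}$ appends a kernel that applies $M_{j+1}$ to coordinate $i$ with positive probability. Equality in data processing would force the ratio $K_\alpha(x,\cdot)/\tilde pK_\alpha$ to agree at any two points that have a common possible image.

Take $x$ with $x_i=j+1$, and let $x'$ be $x$ with its $i$th letter replaced by $1$. Both points can be mapped to $x$. But $K_\alpha(x,x)>0=K_\alpha(x,x')$, while $\tilde pK_\alpha>0$. So the term of $J$ indexed by $x$ decreases strictly. ∎

**Proof of Lemma 4.2.** Write $p=p^{(k-1)}$ and $K=K^{(k)}$. Apply the chain rule to the laws $(\mu K)(y)R(y,x)$ and $(\tilde pK)(y)\hat R(y,x)$, then discard $y$. This gives
$$D_k\le\mathrm{KL}(\mu K\|\tilde pK)+\varepsilon_k. \tag{3}$$
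By (2), convexity and data processing,
$$\mathrm{KL}(\mu K\|\tilde pK)\le\mathbb E_{S\sim\pi}\,\mathrm{KL}(\mu_S\|\tilde p_S). \tag{4}$$
In the joint version, the right side is at most $(1-\pi(\emptyset))D_{k-1}$.

In the factorized version, with $H$ denoting entropy,
$$\mathrm{KL}(\mu_S\|\tilde p_S)=\sum_{i\in S}\mathrm{KL}(\mu_i\|p_i)+\sum_{i\in S}H(\mu_i)-H(\mu_S)\le|S|D_{k-1}+(|S|-1)_+\log n .$$
Finally, $\mathbb E|S|=s$ and $\mathbb E(|S|-1)_+\le\mathbb E\binom{|S|}2\le s^2/2$. ∎

## B Proof of Convergence for the Joint Version

Suppose $\mu>0$ and put $P=KR$. Then
$$\mu(x)P(x,x')=\mu(x)\mu(x')\sum_y\frac{K(x,y)K(x',y)}{(\mu K)(y)}. \tag{5}$$
Since $K$ is invertible, $P$ is self-adjoint on $L^2(\mu)$ with spectrum in $(0,1]$. With exact scores, the densities $f_k=p^{(k)}/\mu$ satisfy $f_k=P_kf_{k-1}$, where $P_k=K^{(k)}R^{(k)}$.

### B.1 Proof of Theorem 4.3

Write $\alpha=\alpha^{(k)}$ and $p=p^{(k-1)}$. Obtain $\alpha'$ by raising all absorption rates to $B$. If $B=\infty$, raise them to a finite value and let that value tend to infinity. Lemma 4.1 and (4) give
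$$\mathrm{KL}(\mu K_\alpha\|pK_\alpha)=J(\alpha;p)-\mathcal I(\alpha)\le J(\alpha';p)+\xi_k-\mathcal I(\alpha')\le\kappa D_{k-1}+\xi_k .$$
Now apply (3).

For sharpness, take $n=3$, $\alpha_{i1}=0$, $\alpha_{i2}=B$, and
$$\mu=(1-t)1_{\underline1}+t1_{\underline2},\qquad p^{(0)}=(1-r)1_{\underline1}+r1_{\underline2}.$$
One surviving letter identifies the word. If none survives, the decoder samples from $\mu$. Hence $p^{(k)}=\mu+\kappa^k(p^{(0)}-\mu)$. As $t\to0$, the ratio $D_k/D_0$ tends to $\log(1-\kappa^kr)/\log(1-r)$, which tends to $\kappa^k$ as $r\to0$.

To obtain positive laws and caps, fix $r,t\in(0,1)$. Mix both laws with the uniform law with weight $\delta$, and use the caps $(\delta,B)$. The optimal parameter is the corner. As $\delta\to0$, the decoder converges on the support of the limiting $\mu K$, so by induction $p^{(k)}$ converges to the law above. The density $f_0$, and hence $f_k$, is bounded above and away from zero uniformly in $\delta$. The added words therefore contribute $O(\delta)$ to $D_k$. ∎

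### B.2 Proof of Theorem 4.4

**Convergence.** Put $\mathcal E_k=\langle f_{k-1},(I-P_k)f_{k-1}\rangle_\mu$. The spectral bound gives
$$\|f_k-f_{k-1}\|_\mu^2\le\mathcal E_k\le\|f_{k-1}\|_\mu^2-\|f_k\|_\mu^2 ,$$
so $\sum_k\mathcal E_k<\infty$. By Jensen's inequality, $\mathbb E_\mu(f_k-t)_+$ is nonincreasing in $k$ for each real $t$. All limit points of $(f_k)$ thus have the same distribution under $\mu$, so there are finitely many of them. The sequence is bounded and its increments tend to zero. It therefore converges to some $f$.

**Sufficiency.** Let $x_i<n$, and let $x'$ be $x$ with its $i$th letter replaced by $n$. On the support of $K(x',\cdot)$ we have $K(x,y)=(1-\theta_i)K(x',y)$. By Cauchy–Schwarz, $\sum_yK(x',y)^2/(\mu K)(y)\ge1$. So (5) gives
$$\mathcal E_k\ge\mu(x)\mu(x')\,(1-\theta_i^{(k)})\,\big(f_{k-1}(x)-f_{k-1}(x')\big)^2 .$$
The condition of the theorem is equivalent to $\sum_k(1-\theta^{(k)}_i)=\infty$ for every $i$. It forces $f(x)=f(x')$ for all such pairs, so $f\equiv1$.

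**Necessity.** Suppose $\sum_k(1-\theta_i^{(k)})<\infty$, and recall that $E_i=\{x_i<n\}$. Draw $X\sim\mu$, $Y\sim K(X,\cdot)$ and $X'\sim R(Y,\cdot)$. The pairs $(X',Y)$ and $(X,Y)$ have the same law. For $x\notin E_i$, it follows that
$$\mu(x)P(x,E_i)\le\Pr(Y_i=n,\ X'\in E_i)\le1-\theta_i .$$
For large $m$, the chain started at $\underline n$ at time $m$ therefore ever enters $E_i$ with probability less than $\mu(E_i)/2$. So $P_{m+1}\cdots P_k$ does not tend to the matrix with all rows $\mu$. Neither does $P_1\cdots P_k$, because $P_1\cdots P_m$ is invertible and fixes constants. The last assertion follows because the limit is linear in $p^{(0)}$. ∎

## C Proof of the Threshold

By Lemma 4.1, every epoch uses the corner of the box, so $K$ and $R$ do not depend on $k$. Positivity is preserved: with $\theta=e^{-B}$, for $k\ge1$,
$$p^{(k)}(x)\ge(1-\theta)^dR(\underline n,x)\ge(1-\theta)^{2d}\mu(x). \tag{6}$$
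Put $\varphi(t)=1-(1-\theta t)^d$.

### C.1 Proof of Theorem 5.1(a)

The continuous map $\mathcal Tp=(\Pi p)KR$ has a fixed point $p^*$ by Brouwer's theorem, and $p^*>0$ by (6).

If $\mathrm{TV}(p,q)=t$, then (1) gives $\mathrm{TV}(p_iK_i,q_iK_i)\le\theta t$. Coupling the coordinates independently gives
$$\mathrm{TV}(\mathcal Tp,\mathcal Tq)\le\varphi(t)\le d\theta t .$$
This proves the geometric bound.

When $d\theta\le1$, we also have $(1-\theta t)^d\ge(1-t/d)^d\ge(1-t/2)^2$, so $\varphi(t)\le t-t^2/4$. Thus $1/\mathrm{TV}(p^{(k)},p^*)$ grows by at least $1/4$ per epoch. This proves the second bound, and shows that $p^*$ is unique.

Finally, $p^*=\mu$ if and only if $(\Pi\mu)KR=\mu KR$. Since $KR$ is invertible, this means $\Pi\mu=\mu$. ∎

### C.2 Lemmas for Theorem 5.1(b)

Now let $d\theta>1$. We may assume that
$$d=3\quad\text{or}\quad(d-1)\theta\le1. \tag{7}$$
Indeed, $d'=\max\{3,\lfloor1/\theta\rfloor+1\}$ is at most $d$, satisfies (7), and has $d'\theta>1$. Extend an example in dimension $d'$ by independent uniform coordinates. The decoder factorizes over the original block and the added coordinates, and so does $p^{(k)}$ for $k\ge1$. Each added coordinate contributes a term to $D_k$ that tends to zero, by Theorem 4.3 with $d=1$.

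Call the letters $1,2,3$ *active* and index them modulo 3. Let $A(y)$ be the set of active letters in $y\in[5]^d$. Define
$$\mathrm{win}\{a\}=a,\qquad\mathrm{win}\{a,a+1\}=a+1,\qquad\mathrm{win}\{1,2,3\}=1 .$$
If $A(y)=\emptyset$, set $F(y)=\underline4$. Otherwise, $F(y)$ keeps the active letters of $y$ and replaces all other letters by $\mathrm{win}\,A(y)$.

**Lemma C.1 (Realizing the decoder).** *Fix $\epsilon\in(0,1)$ and put $\mu^\circ=(1-\epsilon)1_{\underline4}+\epsilon1_{\underline1}$. There are positive laws $\mu$ and finite boxes with absorption cap $B$, indexed by $\delta$, such that as $\delta\to0$,*
$$\mu\to\mu^\circ,\qquad K_i\to\theta I+(1-\theta)M_5,$$
$$R(\underline5,\cdot)\to\mu^\circ,\qquad R(y,\cdot)\to1_{F(y)}\quad(y\ne\underline5).$$

*Proof.* Set $e(\underline1)=0$. For all other $x\in\{1,2,3\}^d$, set
$$e(x)=d\,|A(x)|+\#\{i:x_i\ne\mathrm{win}\,A(x)\}.$$
The second term is at most $d-1$, so $e(x)<4d$. Give weight $1-\epsilon$ to $\underline4$, weight $\epsilon$ to $\underline1$, weight $\delta^{e(x)}$ to the other words of $\{1,2,3\}^d$, and weight $\delta^{5d}$ to every remaining word. Normalize to obtain $\mu$.

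First take the rates $(0,0,-\log(1-\delta),B)$ in each coordinate. An active letter stays unchanged, moves to $4$, or moves to $5$, with probabilities $\theta(1-\delta)$, $\theta\delta$ and $1-\theta$. The letter $4$ stays with probability $\theta$ and otherwise moves to $5$.

Suppose $A(y)=\emptyset$. Then $\mu(\underline4)K(\underline4,y)$ has a positive limit, and the only other word with nonvanishing mass is $\underline1$. We have $K(\underline1,y)\to0$ unless $y=\underline5$, in which case $K(\underline1,y)=K(\underline4,y)$. This gives the stated limits.

Suppose $A(y)\ne\emptyset$, and let $\ell<d$ count the letters $4$ in $y$. Any $x$ with $K(x,y)>0$ agrees with $y$ wherever $y$ is active. For such an $x$ in $\{1,2,3\}^d$, the weight $\mu(x)K(x,y)$ has exact order $\delta^{e(x)+\ell}$, and $e(x)+\ell<5d$. For any other such $x$, the weight is $O(\delta^{5d})$.

Among the former words, $F(y)$ uniquely minimizes $e$. If $A(x)\supsetneq A(y)$, then $e(x)\ge d|A(y)|+d>e(F(y))$. If $A(x)=A(y)$, the minimum requires filling every free position with the winner. Hence $R(y,\cdot)\to1_{F(y)}$.

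For fixed $\delta$, both $K$ and $R$ are continuous in the rates, because $\mu K>0$. Replace the two zero rates by positive numbers so small that $K$ and $R$ change by at most $\delta$. Use the resulting rates as the caps. ∎

We next study the dynamics of the ideal decoder $F$. Let $w(u)=u_1+u_2+u_3$ and $\Delta=\{u\in\mathbb R_+^3:w(u)\le1\}$, equipped with the $\ell^1$ norm. For $u\in\Delta$, let $Y$ have independent letters, each equal to the active letter $a$ with probability $\theta u_a$ and otherwise inactive. Define $\Phi:\Delta\to\Delta$ by
$$\Phi_a(u)=\Pr(F(Y)_1=a).$$
The polynomial $\Phi_a$ vanishes when $u_a=0$, so $\Phi_a(u)=u_ag_a(u)$ for a polynomial $g_a$. Also $w(\Phi(u))=\varphi(w(u))$.

The function $\varphi$ is strictly concave, with $\varphi(0)=0$, $\varphi'(0)>1$ and $\varphi(1)<1$. It thus has a fixed point $w_*\in(0,1)$, and $0\le\varphi'\le\lambda$ near $w_*$ for some $\lambda<1$. The boundary of the corresponding triangle,
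$$\Gamma=\{u\in\Delta:w(u)=w_*,\ u_1u_2u_3=0\},$$
is invariant under $\Phi$. Let $v_a$ be its vertex with $u_a=w_*$. On the edge $u_{a+1}=0$, the coordinate $u_a$ evolves by
$$G(z)=\theta z+(1-\theta w_*)\big(1-(1-\theta z)^{d-1}\big).$$
This function is increasing and strictly concave, and it fixes $0$ and $w_*$. So $G(z)>z$ on $(0,w_*)$, and orbits on this edge move from $v_{a-1}$ to $v_a$.

**Lemma C.2 (Multipliers).** *At each vertex, $g_{a+1}(v_a)>1$ and $(g_1g_2g_3)(v_a)<1$.*

*Proof.* Clearly $g_a(v_a)=1$. Taking limits along the two edges at $v_a$ gives $g_{a+1}(v_a)=G'(0)>1$ and $g_{a-1}(v_a)=G'(w_*)$. It remains to show that $G'(0)G'(w_*)<1$.

Write $G'=\theta+h$, where $h(z)=(1-\theta w_*)(d-1)\theta(1-\theta z)^{d-2}$. The mean of $G'$ on $[0,w_*]$ is 1. We claim that $G'$ is log-concave there.

For $d=3$, it is positive and affine. For $d\ge4$, the required inequality $(\theta+h)h''\le(h')^2$ is equivalent to $h\ge(d-3)\theta$. The function $h$ is convex and decreasing with mean $1-\theta$, and $h(0)\le1$ by (7). Using (7) once more,
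$$h\ge h(w_*)\ge2(1-\theta)-h(0)\ge1-2\theta\ge(d-3)\theta .$$
This proves the claim. Consequently,
$$\sqrt{G'(0)G'(w_*)}\le\sqrt{G'(z)G'(w_*-z)}\le\tfrac12\big(G'(z)+G'(w_*-z)\big).$$
The last inequality is strict for $z\ne w_*/2$. Averaging over $z\in[0,w_*]$ finishes the proof. ∎

**Lemma C.3 (Robust cycling).** *For every sufficiently small $\rho>0$ there is $\zeta>0$ with the following property. Suppose that $u^k\in\Delta$ have positive entries and satisfy*
$$|u^0-v_1|\le\zeta,\qquad|u^{k+1}-\Phi(u^k)|\le\zeta,\qquad u^{k+1}\ge(1-\zeta)\Phi(u^k)\ \text{ entrywise}.$$
*Then $|w(u^k)-w_*|\le\rho$ for all $k$. Moreover, for each $a$, we have $u_a^k\ge w_*-\rho$ infinitely often.*

*Proof.* **Step 1: for any $r>0$, the sequence stays within $r$ of $\Gamma$ if $\zeta$ is small enough.**

Put $V=u_1u_2u_3$ and $g=g_1g_2g_3$, so that $V\circ\Phi=gV$. By Lemma C.2, $g$ is bounded by a constant less than 1 on a neighborhood of the vertices. An orbit in $\Gamma$ spends a uniformly bounded number of steps outside this neighborhood, because $G(z)-z$ has a positive minimum on each compact subset of $(0,w_*)$. So for some $N$,
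$$\prod_{j<N}g(\Phi^ju)<\tfrac12\qquad\text{for all }u\in\Gamma .$$

The compact sets $U_t=\{u\in\Delta:|w(u)-w_*|\le t,\ V(u)\le t\}$ decrease to $\Gamma$ as $t\downarrow0$. For small $t$, the same inequality therefore holds on $U_t$. Hence $\Phi^N$ maps $U_t$ into $\{|w-w_*|\le\lambda t,\ V\le t/2\}$.

Since $\Phi$ is Lipschitz, $|u^{k+j}-\Phi^ju^k|=O(\zeta)$ for $j\le N$. If $\zeta$ is small relative to $t$, induction gives $u^{mN}\in U_t$ for all $m$. As $\Gamma$ is invariant, all terms lie within $r$ of $\Gamma$ once $t$, and then $\zeta$, are small enough.

**Step 2: the sequence passes from each vertex to the next.**

Take $\rho$ so small that $g_{a+1}$ is bounded below by a constant greater than 1 on $\{u_a\ge w_*-\rho,\ w\le w_*+\rho\}$. Take $r$ and $\zeta$ small relative to $\rho$, with $\zeta$ as in Step 1.

Suppose $u^k_a\ge w_*-\rho$. While this inequality persists, the entrywise lower bound makes the positive coordinate $u_{a+1}$ grow geometrically. So there is a first $\ell>k$ with $u^\ell_a<w_*-\rho$.

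Choose $z\in\Gamma$ within $r$ of $u^{\ell-1}$. Then $|\Phi(z)-u^\ell|=O(r+\zeta)$. Since $z_a>0$, either $z_{a+1}=0$ or $z_{a-1}=0$. The first case would give
$$u^\ell_a\ge G(w_*-\rho-r)-O(r+\zeta)>w_*-\rho,$$
a contradiction. Thus $z_{a-1}=0$, and $\Phi_{a+1}(z)=w_*-\Phi_a(z)\ge\rho/2$.

Choose $N'$, independently of $r$ and $\zeta$, with $G^{N'}(\rho/2)\ge w_*-\rho/2$. For small $r$ and $\zeta$, the Lipschitz property gives $u^{\ell+N'}_{a+1}\ge w_*-\rho$. Induction from $u^0$ completes the proof. ∎

### C.3 Proof of Theorem 5.1(b)

Use the construction of Lemma C.1. We choose the small parameters in the order $\rho,\zeta,\epsilon,\delta$. Constants in $O(\cdot)$ depend only on $d$ and $\theta$. The symbol $o(1)$ refers to $\delta\to0$ at fixed $\epsilon$, uniformly in $k$ and $p^{(0)}$. In particular, we may absorb $o(1)$ into $O(\epsilon)$.

Let $u^{k,i}\in\Delta$ list the masses of the active letters under $p^{(k)}_i$, and put $w^{k,i}=w(u^{k,i})$. Our open set consists of all $p^{(0)}>0$ with $|u^{0,i}-v_1|<\epsilon$ for every $i$.

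**Step 1: the marginals stay close to one another.**

A word $Y\sim(\Pi p^{(k)})K$ has independent letters. For active $a$,
$$\Pr(Y_i=a)=\theta u^{k,i}_a+o(1),\qquad\Pr(Y_i=a)\ge(1-o(1))\,\theta u_a^{k,i}. \tag{8}$$
By Lemma C.1, $p^{(k+1)}$ is within $O(\epsilon)$ of the law of $F(Y)$. Hence
$$w^{k+1,i}=1-\prod_j(1-\theta w^{k,j})+O(\epsilon).$$
The main term lies between $\varphi(\min_jw^{k,j})$ and $\varphi(\max_jw^{k,j})$. Since $\varphi$ contracts near $w_*$, induction gives $w^{k,i}=w_*+O(\epsilon)$ for all $k$ and $i$. Writing $Y_{-i}$ for $Y$ without position $i$, we obtain
$$u_a^{k+1,i}=\theta u_a^{k,i}+(1-\theta w_*)\Pr\big(A(Y_{-i})\ne\emptyset,\ \mathrm{win}\,A(Y_{-i})=a\big)+O(\epsilon).$$

Fix $i\ne j$, and define the stochastic $3\times3$ matrix
$$W(a',a)=\Pr\big(\mathrm{win}(A(Y_{-\{i,j\}})\cup\{a'\})=a\big).$$
Condition on $Y_j$ in the formula for $i$ and on $Y_i$ in the formula for $j$, then subtract. The inactive cases cancel up to $O(\epsilon)$, leaving
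$$u^{k+1,i}-u^{k+1,j}=\theta\,(u^{k,i}-u^{k,j})\big(I-(1-\theta w_*)W\big)+O(\epsilon).$$
This linear map has $\ell^1$ norm at most $\theta+\theta(1-\theta w_*)$. That number is less than 1, because $d\ge3$ gives
$$w_*=G(w_*)>\theta w_*+(1-\theta w_*)\theta w_* .$$
So $|u^{k,i}-u^{k,j}|=O(\epsilon)$ for all $k$.

**Step 2: the marginals cycle.**

Put $u_a^k=\min_iu_a^{k,i}>0$. Step 1 gives $u^{k,i}=u^k+O(\epsilon)$ and $u^{k+1}=\Phi(u^k)+O(\epsilon)$.

By (8), each active value $a$ of $Y_i$ has probability at least $(1-O(\epsilon))\theta u^k_a$. The event that $Y_i$ is inactive has probability at least $(1-O(\epsilon))(1-\theta w(u^k))$, since $1-\theta w(u^k)\ge1-\theta$. Also, $R(y,F(y))=1-o(1)$ whenever $A(y)\neq\emptyset$. Multiplying these bounds and summing over the patterns with $F(Y)_i=a$ gives
$$u^{k+1}\ge(1-O(\epsilon))\,\Phi(u^k).$$
Thus Lemma C.3 applies when $\epsilon$ is small enough.

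**Step 3: the divergence oscillates.**

Write $\mathrm{osc}=\limsup_k-\liminf_k$. We split the sum $D_k=\sum_x\mu(x)\log(\mu(x)/p^{(k)}(x))$ into three parts.

*Words other than $\underline1$ and $\underline4$.* By (6), each term lies between $\mu(x)\log\mu(x)$ and $-2d\,\mu(x)\log(1-\theta)$. Their total is $o(1)$.

*The word $\underline4$.* For $k\ge1$, the law $p^{(k)}$ gives mass $1-o(1)$ to $\{\underline4\}\cup\{1,2,3\}^d$. Put $\omega_k=1-p^{(k)}(\underline4)$. Then $w^{k,i}=\omega_k+o(1)$ and $\Pr(Y=\underline5)=(1-\theta)^d+o(1)$. Lemma C.1 gives
$$\omega_{k+1}=\varphi(\omega_k)+\epsilon(1-\theta)^d+o(1).$$
Since $\omega_k=w_*+O(\epsilon)$, we get $\mathrm{osc}\,\omega_k\le\lambda\,\mathrm{osc}\,\omega_k+o(1)$, so $\mathrm{osc}\,\omega_k=o(1)$. As $1-\omega_k$ stays away from zero, this term of $D_k$ has oscillation $o(1)$.

*The word $\underline1$.* When $k\ge1$ and $u_1^k\ge w_*-\rho$,
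$$p^{(k)}(\underline1)\ge u_1^{k,1}-\sum_i\big(u_2^{k,i}+u_3^{k,i}\big)-o(1)\ge w_*-O(\rho+\epsilon)\ge w_*/2 .$$
When $u_2^k\ge w_*-\rho$,
$$p^{(k)}(\underline1)\le u_1^{k,1}=O(\rho+\epsilon)\le w_*/4 .$$
Both cases occur infinitely often, and $\mu(\underline1)=\epsilon+o(1)$.

Combining the three parts gives $\mathrm{osc}\,D_k\ge\epsilon\log2-o(1)$, which is positive for small $\delta$. ∎

## D Proof of Recovery by Gradient Steps

### D.1 The Gradient

In the factorized version, $J=\sum_iJ_i$, where $J_i=\mathbb E_{x\sim\mu_i}\mathrm{KL}(K_i(x,\cdot)\|p_iK_i)$. For $p>0$, this is smooth in the positive parameters. By Lemma 4.1, gradient steps never decrease a parameter.

Fix $i$, and write $\theta=\theta_i$, $\beta=\beta_i$ and $\gamma=p(E_i)$. Let $\bar J$ be the same one-letter objective on the alphabet $[n-1]$, with parameters $\alpha_{i1},\dots,\alpha_{i,n-2}$ and with $\mu_i$ and $p_i$ conditioned on $[n-1]$. For $n=2$, set $\bar J=0$.

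**Lemma D.1.** *With $z=\dfrac{\gamma(1-\theta\beta)}{\beta(1-\theta\gamma)}$,*
$$-\frac{\partial J}{\partial\alpha_{i,n-1}}=\theta\beta\left[\bar J+(z-1-\log z)+\log\frac{1-\theta\beta}{\beta(1-\theta)}\right]\ge c_i\theta. \tag{9}$$

*Proof.* Separate the output $n$ from the other outputs, using (1). This gives
$$J_i=\theta\beta\big(\bar J-\log\gamma\big)+\beta(1-\theta)\log(1-\theta)-(1-\theta\beta)\log(1-\theta\gamma). \tag{10}$$
Applying $-\partial/\partial\alpha_{i,n-1}=\theta\,\partial/\partial\theta$ gives the identity. The first two terms in the bracket are nonnegative, and the third is at least $\log(1/\beta)$. ∎

### D.2 Proof of Theorem 5.2

**Part (a).** By Lemma 4.2, each $D_k$ is finite, so $p^{(k)}>0$. Let $g$ denote the left side of (9). A step of size $\eta$ increases $1/\theta$ by
$$\frac{e^{\eta g}-1}{\theta}\ge c_i\eta. \tag{11}$$
Hence $\theta_i^{(k)}\le(1+c_i\tau_k)^{-1}$, and Lemma 4.2 gives the recursion. If $\tau_k\to\infty$ and $(\varepsilon_k)$ is bounded, then $s_k\to0$ and $(D_k)$ is bounded. Taking upper limits proves the last claim, which is trivial for unbounded $(\varepsilon_k)$.

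**Part (b), Step 1: the learned rates.** By part (a), $p^{(k)}\to\mu$ and $\theta\to0$, so $z\to1$.

Suppose $n\ge3$ and put $\bar\theta=e^{-\alpha_{i,n-2}}$. The marginals of $p^{(k)}$ stay bounded away from zero. So (1) on the alphabet $[n-1]$, convexity and data processing give $\bar J=O(\bar\theta)$. Thus $g=O(\theta)$ by (9). Since $\alpha_{i,n-1}\to\infty$, the sum of $\eta\theta$ over all gradient steps diverges.

By (10), and by Lemma D.1 on the alphabet $[n-1]$,
$$-\frac{\partial J}{\partial\alpha_{i,n-2}}=-\theta\beta\frac{\partial\bar J}{\partial\alpha_{i,n-2}}\ge\bar c\,\beta\theta\bar\theta$$
for a constant $\bar c>0$ depending only on $\mu_i$. Each step therefore increases $1/\bar\theta$ by at least $\bar c\beta\eta\theta$. It follows that $\bar\theta\to0$, so $\bar J\to0$ and $L_i\to M_{n-1}$. The last two statements are trivial for $n=2$.

Now (9) gives $g=(c_i+o(1))\theta$. The step sizes are bounded, so the increment in (11) equals $(c_i+o(1))\eta$. Therefore
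$$\tau_k\theta_i^{(k)}\to1/c_i. \tag{12}$$

**Step 2: the limiting decoder.** For $T\subseteq[d]$, put $E_T=\bigcap_{i\in T}E_i$. Let $y^T$ be the word with $n-1$ on $T$ and $n$ elsewhere. By Step 1,
$$\frac{K^{(k)}(x,y^T)}{\prod_{i\in T}\theta_i^{(k)}}\to1_{E_T}(x),\qquad\text{so}\qquad R^{(k)}(y^T,\cdot)\to\mu(\cdot\mid E_T).$$
Since $L_i\to M_{n-1}$, it follows that
$$(K_S^{(k)}R^{(k)})(x,\cdot)\to\mu(\cdot\mid E_T),\qquad T=\{i\in S:x_i<n\}. \tag{13}$$

**Step 3: expansion in the surviving letters.** By (2) and $\mu KR=\mu$,
$$p^{(k)}-\mu=\sum_S\pi^{(k)}(S)\,(\Pi p^{(k-1)}-\mu)K^{(k)}_SR^{(k)} .$$
Put $t_k=\mathrm{TV}(p^{(k)},\mu)$. The empty set contributes zero. Singletons contribute at most $s_kt_{k-1}$ in total variation, because $\Pi$ preserves one-letter marginals. Hence
$$t_k\le s_kt_{k-1}+s_k^2/2 .$$
As $s_k=O(1/k)$, this gives first $t_k=O(1/k)$ and then $t_k=O(k^{-2})$. Singletons therefore contribute $O(k^{-3})$, and so do sets of size at least three.

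For $S=\{i,j\}$, (12) gives $\tau_k^2\pi^{(k)}(S)\to1/(c_ic_j)$. Put $C_{ij}=\beta_{ij}-\beta_i\beta_j$. The signed measure $\Pi\mu-\mu$ gives mass $-C_{ij}$ to each of the events $T=\{i,j\}$ and $T=\emptyset$. It gives mass $C_{ij}$ to each of $T=\{i\}$ and $T=\{j\}$. Summing (13) over all pairs yields
$$\tau_k^2(p^{(k)}-\mu)\to-\mu\psi .$$

With $f_k=p^{(k)}/\mu$, we have $D_k=\mathbb E_\mu[f_k-1-\log f_k]$. Taylor's formula gives $\tau_k^4D_k\to\frac12\mathbb E_\mu\psi^2$.

Finally, $\psi$ is a multilinear polynomial in the indicators $1_{E_i}$, and every pattern of these indicators has positive probability. The coefficient of $1_{E_i}1_{E_j}$ is $C_{ij}/(c_ic_j\beta_{ij})$. So $\psi=0$ if and only if every $C_{ij}$ vanishes. ∎

## E Limitations

Like the analysis in [1], ours uses population objectives and the exact law of the generated samples. The decoder errors $\varepsilon_k$ are inputs to the bounds, and minibatch noise is not treated. Theorem 5.1(b) is a worst-case statement for $d\ge3$ and a common absorption cap, and does not assert that natural data produce oscillation. The constants in Theorem 5.2 depend on $\mu$, and its $k^{-4}$ law uses full support.
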